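# Sharp bounds on the extremal eigenvalues of Wishart product matrices with correlated Gaussian factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far correlations within and between the factors can narrow the spectrum of a real Wishart product matrix, at fixed depth and proportionally large widths. We allow any jointly Gaussian factors with bounded expected norm, negligible mean, and an entry covariance matrix of vanishing norm. This includes every jointly Gaussian coupling of Ginibre matrices. In units of the mean eigenvalue, we prove that the maximum eigenvalue is at least, and the minimum eigenvalue at most, its value for independent Ginibre factors whose widths all equal the arithmetic mean of the given widths. Equality at a nonzero edge forces the whole spectrum to follow Müller's law. The bounds are attained at equal widths. We construct correlated Ginibre factors that also attain them at even depth when wide and narrow layers alternate, starting with a wide one, and none is narrower than the input. Finally, for jointly Gaussian square Ginibre factors, we give a necessary and sufficient condition for the Fuss–Catalan law to hold.

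## 1 Introduction

This note concerns the edges of the spectrum of

$$
K=P^\top P,\qquad P=W_L\cdots W_1,\qquad W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}},
$$

when the factors are Gaussian but need not be independent. We work in the thermodynamic limit, in which the depth $L$ is fixed, $n=n_0\to\infty$, and $n_\ell/n\to\alpha_\ell\in(0,\infty)$. We call $W_\ell$ a Ginibre factor if its entries are i.i.d. $\mathcal N(0,1/n_\ell)$.

For independent Ginibre factors, the limiting spectrum was found by Müller [2], and its edges by Akemann, Ipsen, and Kieburg [3]. Zavatone-Veth and Pehlevan [1] recovered both results with the replica method, and extended them to independent factors with internal correlations. They left open the case of correlations between factors, which was also raised by Dupic and Pérez Castillo [4].

Such correlations can improve the conditioning of a product. Here we prove a limit on this improvement. Under the three mild assumptions of §2.1, the equal-width edge formulas of Ref. [1], evaluated at the mean width, bound the normalized extremal eigenvalues of every jointly Gaussian ensemble. We then exhibit ensembles with unequal widths that reach this limit exactly. To our knowledge, these edge bounds, the ensembles attaining them, and the criterion of §3.2 have not appeared in the literature. All arguments are rigorous and use no replicas.

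### 1.1 Earlier work on products and on correlated Gaussian matrices

The matrix $P$ is the Jacobian of a deep linear network. Pennington, Schoenholz, and Ganguli [5] found that with independent Gaussian weights the top eigenvalue grows linearly with depth, relative to the mean, for linear, ReLU, and hard-tanh networks. Their calculation multiplies $S$-transforms, and so requires the layers to be free.

Some dependent products are understood individually. For example, powers of one Ginibre matrix have the same limiting singular values as independent products [6]. The theory of intrinsic freeness [7,8] compares a general Gaussian matrix with an operator-valued semicircular model, and we take the parameter $v$ below from that work. It describes the spectrum for a given covariance, whereas we optimize over covariances. A scalar precedent for the extremality of independence is Frenkel's inequality $\mathbb E\prod_i\xi_i^2\ge\prod_i\mathbb E\xi_i^2$ for centered jointly Gaussian variables [9].

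Our main proof combines the Gaussian measure of Edwards and Jones [10], the adaptive conditioning of Bolthausen [11] and of Bayati and Montanari [12], and the argument behind the Cramér–Rao inequality.

### 1.2 Roadmap

- In §2.1, we define the class of ensembles.
- In §2.2, we show that Müller's equation survives correlations as an inequality. The proof is deferred to Appendix A.
- In §2.3, we deduce the bounds on the extremal eigenvalues. Their extensions to bulk edges and nonlinear networks are proved in Appendix B.
- In §3.1, we construct optimal ensembles for alternating widths, with details in Appendix C.
- In §3.2, we determine which Gaussian couplings of square Ginibre factors preserve the limiting law, with details in Appendix D.
- In §4, we discuss what remains open.

## 2 Cramér–Rao approach to bounding the extremal eigenvalues

We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms. The letter $C$ denotes constants independent of $n$. "With high probability" means with probability tending to one.

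### 2.1 Admissible ensembles

Suppose that all entries of $W_1,\dots,W_L$ are jointly Gaussian, and let $v^2$ be the largest eigenvalue of their joint covariance matrix. We call a sequence of such ensembles *admissible* if, for every $\ell$,

$$
\text{(A1)}\ \ v\to0,\qquad
\text{(A2)}\ \ \mathbb E\|W_\ell\|=O(1),\qquad
\text{(A3)}\ \ \|\mathbb EW_\ell\|_F^2=o(n).
$$

If each factor is marginally Ginibre, then $v^2\le\sum_\ell 1/n_\ell$, so the ensemble is admissible however the factors are correlated. The same holds if each $\sqrt{n_\ell}\,W_\ell$ is a centered matrix Gaussian with bounded row and column covariances. In particular, factors may be repeated or transposed.

Write the entries as affine functions of a standard Gaussian vector. Then $\|W_\ell\|$ is $v$-Lipschitz, and so has bounded moments of every order. Each ordered eigenvalue of $K$ has gradient at most $2Lv\max_\ell\|W_\ell\|^{2L-1}$, and hence variance $O(v^2)$ by the Gaussian Poincaré inequality. After passing to a subsequence, we may therefore assume that

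- the empirical spectral distribution of $K$ converges in probability to a deterministic law $\mu$;
- $\lambda_{\min}(K)$ and $\lambda_{\max}(K)$ converge in mean square to constants $\underline\lambda$ and $\overline\lambda$.

We do so throughout, and set

$$
m=\int\lambda\,d\mu(\lambda),\qquad \alpha=\frac1L\sum_{\ell=1}^L\alpha_\ell .
$$

### 2.2 An inequality for the resolvent

As in Ref. [1], define

$$
G(z)=\int\frac{d\mu(\lambda)}{\lambda-z},\qquad
M(z)=\int\frac{\lambda\,d\mu(\lambda)}{z-\lambda}=-zG(z)-1 .
$$

Let $\mu_\alpha$ be the limiting law for $L$ independent Ginibre factors whose relative widths all equal $\alpha$. It has mean one, and is determined by Müller's equation [2]

$$
z=\varphi(M(z)),\qquad \varphi(A)=\Big(1+\frac1A\Big)\Big(1+\frac A\alpha\Big)^L. \tag{1}
$$

The largest and smallest points of its support are [1,3]

$$
\lambda_+=\min_{A>0}\varphi(A),\qquad
\lambda_-=\begin{cases}\max_{-\alpha\le A\le-1}\varphi(A),&\alpha>1,\\[2pt] 0,&\alpha\le1.\end{cases} \tag{2}
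$$

The extrema occur at the roots of $LA^2+(L-1)A-\alpha=0$.

For a general ensemble with $m>0$, and real $z\notin[\underline\lambda,\overline\lambda]$, put

$$
E(z)=-\frac{M(z)}{G(z)}=z+\frac1{G(z)},\qquad
\Psi(z)=E(z)\Big(1+\frac{M(z)}\alpha\Big)^{-L}.
$$

The number $E(z)$ is the average of $\lambda$ under $\mu$ reweighted by $|z-\lambda|^{-1}$. It is therefore positive, and $\Psi(z)\to m$ as $z\to\pm\infty$. For $z\ne0$ we have

$$
z=\Psi(z)\,\varphi(M(z)). \tag{3}
$$

Müller's equation thus says that $\Psi$ is constant. With correlations, it remains monotone.

**Proposition 1.** *For an admissible ensemble with $m>0$, and every real $z\notin[\underline\lambda,\overline\lambda]$, we have $\alpha+M(z)>0$ and $\Psi'(z)\le0$.*

The reason is that evaluating $Pw$ for a single vector $w$ reveals at most $n_1+\cdots+n_L$ Gaussian variables, whatever the correlations. For centered factors, the output is homogeneous of degree $L$ in these variables. Fluctuations of their norm then force fluctuations of $|Pw|$. By (A1), the spectrum of $K$ barely responds to so few variables, so these fluctuations must reflect the spread of the eigenvalues. Appendix A makes this precise.

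### 2.3 Extremal eigenvalues for correlated factors

**Theorem 2.** *Consider an admissible ensemble with $m>0$.*

*(a) We have $\overline\lambda\ge m\lambda_+$ and $\underline\lambda\le m\lambda_-$.*

*(b) If $\overline\lambda=m\lambda_+$, or if $\alpha>1$ and $\underline\lambda=m\lambda_-$, then the limiting law of $K/m$ is $\mu_\alpha$.*

*(c) If $v^2=O(1/n)$, then (a) and (b) remain true with $\overline\lambda$ and $\underline\lambda$ replaced by the largest and smallest points of the support of $\mu$.*

*Proof of (a) and (b).* For $z>\overline\lambda$ we have $M(z)>0$, and Proposition 1 gives $\Psi(z)\ge m$. By (3), $z\ge m\lambda_+$. Letting $z\downarrow\overline\lambda$ gives the first bound.

The second bound is trivial if $\underline\lambda=0$. Otherwise, take $0<z<\underline\lambda$. Then $-\alpha<M(z)<-1$, so $\alpha>1$ and $0<\varphi(M(z))\le\lambda_-$. Monotonicity on $(-\infty,\underline\lambda)$ gives $\Psi(z)\le m$. Hence $z\le m\lambda_-$, and we let $z\uparrow\underline\lambda$.

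If $\overline\lambda=m\lambda_+$, then $\Psi(z)\le z/\lambda_+$, which tends to $m$ as $z\downarrow\overline\lambda$. Monotonicity forces $\Psi=m$ on $(\overline\lambda,\infty)$. If $\underline\lambda=m\lambda_->0$, then $\Psi(z)\ge z/\lambda_-$, which tends to $m$ as $z\uparrow\underline\lambda$, so $\Psi=m$ on $(-\infty,\underline\lambda)$. In both cases $z/m=\varphi(M(z))$ near infinity, which determines all moments of $\mu$. ∎

Part (c) is proved in Appendix B. It shows that, for Ginibre marginals, the bounds are not produced by a few outliers: a positive fraction of the eigenvalues lies above any level smaller than $m\lambda_+$.

Since $\lambda_+\ge1+L/\alpha$, the normalized top eigenvalue of every admissible ensemble is at least linear in the depth at given mean width. For $\alpha>1$ we also have $\lambda_-\le(1-1/\alpha)^L$, so the condition number is at least exponential in the depth.

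Neither (A1) nor (A3) can be dropped. The factors $W_\ell=\xi I$, with $\xi$ a scalar Gaussian, violate only (A1). The factors $W_\ell=I$ violate only (A3). Both give a flat spectrum. Gaussianity also matters, since Haar orthogonal factors have the same first two moments as square Ginibre factors.

The bounds extend to nonlinear networks, where they remove the independence assumption from the obstruction to dynamical isometry in Ref. [5]. Let $h_\ell=W_\ell y_{\ell-1}+b_\ell$ and $y_\ell=\phi(h_\ell)$, with deterministic input $y_0$ and biases $b_\ell$. Let $\phi$ be Lipschitz, fix a bounded Borel version of $\phi'$, and put $\Phi_\ell=\operatorname{diag}\phi'(h_\ell)$.

**Corollary 3.** *For admissible weights, the Jacobian $J=\Phi_LW_L\cdots\Phi_1W_1$ satisfies*

$$
\lambda_{\max}(J^\top J)\ge\lambda_+\frac{\|J\|_F^2}{n}-o(1),\qquad
\lambda_{\min}(J^\top J)\le\lambda_-\frac{\|J\|_F^2}{n}+o(1),
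$$

*where the errors tend to zero in probability.*

The proof is in Appendix B.

## 3 Ensembles with Ginibre marginals

### 3.1 Optimal factors for alternating widths

At equal widths, independent factors attain both bounds of Theorem 2. At unequal widths they do not. Their upper edge is [1,3]

$$
\min_{A>0}\Big(1+\frac1A\Big)\prod_{\ell=1}^L\Big(1+\frac A{\alpha_\ell}\Big),
$$

which exceeds $\lambda_+$ because $x\mapsto\log(1+A/x)$ is strictly convex. One might therefore suspect that the arithmetic mean is an artifact of the proof. The following construction shows that it is not.

Let $L$ be even. Take $n_1=n_3=\cdots$ to be even and $n_2=n_4=\cdots$, with $\alpha_1\ge\alpha_2\ge1$. If $\alpha_2=1$, take $n_2=n$. Define the $n_1\times n_1$ rotation

$$
Q=\begin{pmatrix}\sqrt\tau\,I&-\sqrt{1-\tau}\,I\\ \sqrt{1-\tau}\,I&\sqrt\tau\,I\end{pmatrix},\qquad
\tau=\frac{\alpha_1-\alpha_2}{2\alpha_1}.
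$$

Let $X_1,X_3,\dots,X_{L-1}$ and $Y\in\mathbb R^{(n_2-n)\times n_1}$ be independent matrices with i.i.d. standard Gaussian entries. Set

$$
X_2=\begin{pmatrix}X_1^\top Q\\ Y\end{pmatrix},\qquad
X_{2j}=X_{2j-1}^\top Q\quad(j\ge2),\qquad W_\ell=\frac{X_\ell}{\sqrt{n_\ell}}. \tag{4}
$$

These factors are jointly Gaussian, and each is marginally Ginibre.

**Theorem 4.** *For the ensemble (4), we have $m=(\alpha/\alpha_2)^{L/2}$, the limiting law of $K/m$ is $\mu_\alpha$, and*

$$
\overline\lambda=m\lambda_+,\qquad \underline\lambda=m\lambda_- .
$$

*It therefore optimizes both normalized edges among all admissible ensembles with these widths.*

We prove this in Appendix C. In effect, a wide layer shares its width evenly with the narrow layer that follows it.

For example, take $L=2$ and $(\alpha_1,\alpha_2)=(4,1)$. In units of the mean, independent factors have a spectrum spanning approximately $[0,4.85]$. The factors (4) give approximately $[0.055,3.90]$, and no admissible ensemble improves either endpoint.

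### 3.2 Spectral moments for correlated Ginibre factors

With Ginibre marginals, the normalization by $m$ can be removed from the bound on the top eigenvalue. For square factors we can also say exactly when the Fuss–Catalan law $\mu_1$ persists.

**Theorem 5.** *Suppose that the factors are jointly Gaussian and marginally Ginibre.*

*(a) We have $m\ge1$. Hence $\overline\lambda\ge\max\operatorname{supp}\mu\ge\lambda_+$.*

*(b) If $n_0=\cdots=n_L$, then the following are equivalent:*

1. *$\mu=\mu_1$;*
2. *$m=1$;*
3. *$\|\mathbb E[W_{\ell+1}W_\ell]\|_F^2=o(n)$ for $\ell=1,\dots,L-1$.*

The proof is in Appendix D. By (a), the equal-width replica prediction for $\mathbb E\lambda_{\max}$ in Ref. [1] is the minimum over all jointly Gaussian couplings of the factors. For square factors,

$$
\frac{(L+1)^{L+1}}{L^L}\le\overline\lambda\le4^L .
$$

The upper bound follows from $\|W_\ell\|\to2$, and is attained by $W_{\ell+1}=W_\ell^\top$. By (b), whether Müller's equation holds for square factors depends only on the means of products of adjacent factors. All other correlations are irrelevant.

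## 4 Conclusion

We have shown that the equal-width edge formulas for independent factors bound the normalized extremal eigenvalues of every admissible Gaussian product. For equal widths, and for the alternating widths of §3.1, the bounds are the exact optimum.

We have not determined the optimum for other width profiles. The bounds cannot always be attained. For instance, if some $\alpha_\ell<1<\alpha$, then $\mu$ has an atom at zero, which rules out equality by Theorem 2(b). Our error terms also depend exponentially on $L$, so depths comparable to the width would need a different argument.

## Appendix A. Proving the resolvent inequality

We first isolate a radial variable in which $Pw$ is homogeneous. We then introduce the Edwards–Jones measure, and integrate by parts in that variable.

### A.1 Step I: Isolating a radial variable

We begin by making the mean homogeneous. By (A3), we can choose integers $p\to\infty$ with $p=o(n)$ and $\max_\ell\|\mathbb EW_\ell\|_F^2=o(p)$. Put

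$$
N=p+\sum_{\ell=1}^L n_\ell=L\alpha n+o(n).
$$

Let $g=(g',g'')\in\mathbb R^p\times\mathbb R^{d-p}$ be standard Gaussian, with $d\ge N$ sufficiently large. Realize the centered parts of the factors as linear functions $\tilde W_\ell(g'')$ satisfying $\|\tilde W_\ell(g'')\|_F\le v|g''|$. In this appendix we replace the factors by

$$
W_\ell(g)=\tilde W_\ell(g'')+\frac{|g'|}{\sqrt p}\,\mathbb EW_\ell .
$$

We have $|g'|/\sqrt p\to1$ in probability and $\|\mathbb EW_\ell\|=O(1)$. Hence $\mu$, $\underline\lambda$, and $\overline\lambda$ are still the limits in probability. The map $g\mapsto W_\ell(g)$ is positively homogeneous. It is $\nu$-Lipschitz for the Frobenius norm, where

$$
\nu=v+p^{-1/2}\max_\ell\|\mathbb EW_\ell\|_F\to0 .
$$

**Lemma 6.** *For every $w\in\mathbb R^n$ there is a decomposition $g=ru+h$, measurable in $(g,w)$, such that $|u|=1$, the variable $r>0$ is independent of $(u,h)$, and $r^2\sim\chi^2_N$. Almost surely, for all $t>0$,*

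$$
W_\ell(tu+h)=tW_\ell(u)+W_\ell(h),\qquad P(tu+h)\,w=(t/r)^LP(g)\,w .
$$

*Proof.* Let $x_0=w$ and $x_\ell=W_\ell(g)x_{\ell-1}$. We build an orthonormal basis $e_1,\dots,e_d$, revealing the coordinates $\zeta_j=e_j^\top g$ as we go. The first $p$ vectors are the coordinate vectors of $g'$.

At stage $\ell=1,\dots,L$, the vector $x_{\ell-1}$ is known. List the $n_\ell$ vectors representing the linear forms $y\mapsto(\tilde W_\ell(y'')x_{\ell-1})_i$, followed by the standard basis. Continue the Gram–Schmidt procedure along this list, skipping dependent vectors, until $n_\ell$ new vectors have been added. The revealed coordinates now determine $x_\ell$. After stage $L$ we have $N$ vectors, and we complete the basis by applying Gram–Schmidt to the standard basis.

Each $e_j$ is a function of $\zeta_1,\dots,\zeta_{j-1}$. By induction, given these coordinates, the unrevealed part of $g$ is standard Gaussian on the orthogonal complement of $e_1,\dots,e_{j-1}$. Hence $\zeta$ is standard Gaussian.

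Now multiply $(\zeta_1,\dots,\zeta_N)$ by $t>0$. Induction over the stages shows that $x_\ell$ is multiplied by $t^\ell$ and that no $e_j$ changes, since Gram–Schmidt is insensitive to positive rescaling. Define

$$
r^2=\sum_{j\le N}\zeta_j^2,\qquad u=\frac1r\sum_{j\le N}\zeta_je_j,\qquad h=\sum_{j>N}\zeta_je_j .
$$

Then $(u,h)$ depends only on the direction of $(\zeta_j)_{j\le N}$ and on $(\zeta_j)_{j>N}$. It is therefore independent of $r$.

Finally, $h$ is orthogonal to $e_1,\dots,e_N$. Thus $h'=0$, which gives the first identity, and $W_\ell(h)x_{\ell-1}=0$. It follows that $W_\ell(tu+h)x_{\ell-1}=(t/r)x_\ell$, which gives the second. ∎

### A.2 Step II: The Edwards–Jones measure

Fix a real $z\notin[\underline\lambda,\overline\lambda]$. Let $\epsilon=1$ if $z>\overline\lambda$ and $\epsilon=-1$ otherwise, and put $H=\epsilon(zI-K)$. There are constants $C_0,\delta>0$ such that the factors lie with high probability in the set

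$$
\mathcal G=\{(W_\ell)_\ell:\ \max_\ell\|W_\ell\|\le C_0,\ \ H\succeq2\delta I\}.
$$

Let $\Delta(g)$ be the distance from $(W_\ell(g))_\ell$ to $\mathcal G$ in the norm $\max_\ell\|\cdot\|$. For a small fixed $\eta>0$, we have $\delta I\preceq H\preceq CI$ on the open set $\Omega=\{\Delta<2\eta\}$. The cutoff $\kappa=(1-\Delta/\eta)_+$ is supported inside $\Omega$, and equals one with high probability.

For $g\in\Omega$, let $\varrho(w\mid g)$ be the density of $\mathcal N(0,H^{-1})$. Write

$$
\langle F\rangle=\mathbb E\Big[\mathbf 1_\Omega\int F\,\varrho(w\mid g)\,dw\Big].
$$

By Fubini's theorem and Lemma 6, we may integrate over $r$ first, holding $(u,h,w)$ fixed. Let $D=r\,\partial_r$ in these variables, and define

$$
q=\epsilon\,w^\top Kw,\qquad \Lambda=\tfrac12\log\det H .
$$

Lemma 6 gives $Dq=2Lq$, and hence $D\log\varrho=Lq+D\Lambda$. We need three estimates.

*The spectrum barely responds to $r$.* On $\Omega$, the density $\varrho$ is at most $(C/\delta)^{n/2}$ times that of $\mathcal N(0,I/\delta)$. Therefore $\langle e^{r^2/4}\rangle\le(C/\delta)^{n/2}2^{N/2}$. Since $\langle1\rangle\to1$, Jensen's inequality gives $\langle r^2\rangle=O(n)$.

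Next, $DW_\ell=D^2W_\ell=rW_\ell(u)$ has Frobenius norm at most $\nu r$. In particular, $|D\kappa|\le\nu r/\eta$. Both $D\Lambda$ and $D^2\Lambda$ are sums of boundedly many traces of products. Each product contains one or two factors $DW_\ell$ or $DW_\ell^\top$, and its other factors have bounded operator norm on $\Omega$. Thus $|D\Lambda|+|D^2\Lambda|\le C(\sqrt n\,\nu r+\nu^2r^2)$, and

$$
\big\langle(D\kappa)^2+|D\Lambda|+|D^2\Lambda|\big\rangle=o(n). \tag{5}
$$

*The mean of $q$.* Given $g$, the mean of $q$ is $\operatorname{tr}[K(zI-K)^{-1}]$. Writing $M=M(z)$, we obtain

$$
\langle\kappa^2q\rangle=nM+o(n). \tag{6}
$$

*The variance of a test function.* Fix $c\in\mathbb R$, and let $\theta(\lambda)=c/(z-\lambda)-1$. By the resolvent identity, $\operatorname{tr}\theta(K)$ is $C\nu\sqrt n$-Lipschitz in $g$ on $\Omega$. Extend it to $\mathbb R^d$ with the same Lipschitz constant, and let $f_0$ be the mean of the extension. By the Poincaré inequality, the extension has variance $o(n)$. Put

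$$
f=q+\epsilon(c-z)|w|^2-f_0=w^\top H^{1/2}\theta(K)H^{1/2}w-f_0 .
$$

Given $g$, this has mean $\operatorname{tr}\theta(K)-f_0$ and variance $2\operatorname{tr}[\theta(K)^2]$. Consequently,

$$
Df=2Lq,\qquad \langle\kappa^2f^2\rangle=2n\int\theta^2\,d\mu+o(n). \tag{7}
$$

### A.3 Step III: Integrating by parts

The density of $r$ is proportional to $r^{N-1}e^{-r^2/2}$. Integration by parts gives

$$
\langle FS\rangle=-\langle DF\rangle,\qquad S=N-r^2+Lq+D\Lambda .
$$

We use this for $F=\kappa^2$, $\kappa^2S$, and $\kappa^2f$. In each case $F\varrho$, extended by zero outside $\Omega$, is locally Lipschitz in $r$. It and its derivative grow at most polynomially, so there are no boundary terms.

Taking $F=\kappa^2$ and using (5) and (6), we find

$$
\langle\kappa^2r^2\rangle=nL(\alpha+M)+o(n).
$$

Taking $F=\kappa^2S$, and noting that $DS=-2r^2+2L^2q+D^2\Lambda$, we find

$$
\big\langle(\kappa S+D\kappa)^2\big\rangle=\langle(D\kappa)^2\rangle-\langle\kappa^2DS\rangle=2nL(\alpha+M-LM)+o(n).
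$$

Taking $F=\kappa^2f$ and using (5)–(7), we find

$$
\big\langle\kappa f\,(\kappa S+D\kappa)\big\rangle=-2L\langle\kappa^2q\rangle-\langle\kappa f\,D\kappa\rangle=-2nLM+o(n).
$$

The Cauchy–Schwarz inequality now yields, in the limit,

$$
LM^2\le(\alpha+M-LM)\int\theta^2\,d\mu. \tag{8}
$$

Choose $c=-G/G'$, and put $\sigma=G'/G^2-1=-E'\ge0$. Then

$$
\int\theta^2\,d\mu=c^2G'+2cG+1=\frac{\sigma}{1+\sigma}.
$$

Differentiating $M=-EG$ gives $-EM'=M^2+\sigma M(1+M)$. Hence (8) rearranges to

$$
\sigma\,(\alpha+M)\ge-LEM' .
$$

The right side is positive, because $E>0$ and $M'=-\int\lambda(z-\lambda)^{-2}d\mu<0$. Therefore $\alpha+M>0$, and

$$
(\log\Psi)'=-\frac\sigma E-\frac{LM'}{\alpha+M}\le0 .
$$

This proves Proposition 1. ∎

## Appendix B. Extending the bounds by conditioning

### B.1 Step I: Conditioning preserves admissibility

**Lemma 7.** *In an admissible ensemble, reveal a deterministic number $k_*$ of linear functions of the entries, where $k_*v^2=o(n)$. Each function may depend on earlier answers and on independent randomness, which is also revealed. There are sets of outcomes, of probability tending to one, such that the conditional laws along any sequence of outcomes in these sets are admissible.*

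*Proof.* Write the entries as affine functions of a standard Gaussian vector, and orthonormalize the queries as in Lemma 6. Conditionally, this vector is Gaussian. Its covariance is a projection, and its mean $y$ satisfies $\mathbb E|y|^2\le k_*$.

Thus $v$ does not increase, which gives (A1). The conditional expectation of $\|W_\ell\|$ has bounded mean and variance at most $v^2$, which gives (A2). The mean of $W_\ell$ moves by at most $v|y|$ in Frobenius norm, and $\mathbb E\,v^2|y|^2=o(n)$. Markov's inequality gives (A3). ∎

*Proof of Corollary 3.* By passing to subsequences, Theorem 2(a) gives the two stated inequalities for the product of any admissible sequence of factors. The case $m=0$ is trivial.

The forward pass reveals $O(n)$ linear functions of the weights, and determines the bounded matrices $\Phi_\ell$. By Lemma 7, the factors $\Phi_\ell W_\ell$ are conditionally admissible along every sequence of good outcomes. The inequalities therefore hold in conditional probability, uniformly over these outcomes, and hence unconditionally. ∎

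### B.2 Step II: Removing the outliers

We now prove Theorem 2(c). We locate the outliers by randomized subspace iteration [13], and project them out.

Let $[a,b]$ be the convex hull of the support of $\mu$. Fix $\delta>0$ and $B>\overline\lambda$. Choose $k\to\infty$ with $k=o(n)$ such that, with high probability, at most $k/4$ eigenvalues of $K$ lie outside $[a-\delta,b+\delta]$. Let $s=\lceil\sqrt{n/k}\,\rceil$, and let $Z$ be an independent $n\times k$ standard Gaussian matrix.

Computing $KZ,\dots,K^sZ$ takes $2Lsk=o(n)$ products of a factor or its transpose with a vector. This reveals $o(n^2)$ linear functions, so Lemma 7 applies when $v^2=O(1/n)$. From the revealed data, choose an $n\times(n-2k)$ isometry $U$ whose range is orthogonal to the columns of $K^sZ$ and $(BI-K)^sZ$.

We claim that the spectrum of $U^\top KU$ lies in $[a-3\delta,b+3\delta]$ with high probability. Let the columns of $V$ be orthonormal eigenvectors of $K$ for the eigenvalues above $b+\delta$. If there are none, the upper bound is immediate. Otherwise, $Z^\top V$ is, given $K$, a standard Gaussian matrix with $k$ rows and at most $k/4$ columns. With high probability its least singular value is at least $\sqrt k/4$, and $\|Z\|\le2\sqrt n$ [14].

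For a unit vector $x$ in the range of $U$, we have

$$
Z^\top VV^\top K^sx=-Z^\top(I-VV^\top)K^sx .
$$

It follows that $|V^\top K^sx|\le8s(b+\delta)^s$. The component of $x$ on eigenvalues above $b+2\delta$ therefore has norm at most

$$
8s\Big(\frac{b+\delta}{b+2\delta}\Big)^s\to0 .
$$

Thus $x^\top Kx\le b+3\delta$, uniformly in $x$. The same argument applied to $BI-K$, which is positive semidefinite with high probability, gives the lower bound.

By interlacing, $U^\top KU$ also has limiting law $\mu$. By Markov's inequality, we can choose a sequence of good outcomes along which both conclusions hold in conditional probability. Conditionally, $(W_1U,W_2,\dots,W_L)$ is admissible, with the same $\alpha$ and $\mu$. Proposition 1 therefore holds outside $[a-3\delta,b+3\delta]$. Since $\delta$ is arbitrary, it holds outside $[a,b]$, and the proof in §2.3 applies with $a,b$ in place of $\underline\lambda,\overline\lambda$. ∎

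## Appendix C. Computing the spectrum for alternating widths

### C.1 Step I: Evaluating the partition function

Fix a unit vector $w$, and let $x=X_1w$, so that $\rho_1=|x|^2\sim\chi^2_{n_1}$. The component of $X_1^\top Qx$ along $w$ is $x^\top Qx=\sqrt\tau\,\rho_1$. The restriction of $X_1$ to $w^\perp$ is independent of $x$, as is $Y$. Hence

$$
|X_2X_1w|^2=\rho_1(\tau\rho_1+\rho_2),
$$

where $\rho_2\sim\chi^2_{n_2-1}$ is independent of $\rho_1$. The later pairs of layers are independent of the earlier ones, and obey the same formula.

Now let $w$ be standard Gaussian, and put $\alpha_0=1$. Up to a deterministic factor $1+o(1)$, the variable $w^\top Kw/n$ has the law of

$$
R_0\prod_{j=1}^{L/2}F(R_{2j-1},R_{2j}),\qquad F(x,y)=\frac{x(\tau x+y)}{\alpha_1\alpha_2},
$$

where the $nR_\ell$ are independent chi-squared variables with $\alpha_\ell n+o(n)$ degrees of freedom.

For $\gamma>0$, we evaluate $\mathbb E\,e^{-\gamma w^\top Kw/2}=\mathbb E\det(I+\gamma K)^{-1/2}$ in two ways. On the left we use Laplace's method in the variables $R_\ell$.

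On the right, restrict to the event $\max_\ell\|W_\ell\|\le C_1$. There $\log\det(I+\gamma K)$ is Lipschitz in the underlying Gaussian vector, with constant $O(v\sqrt n)=O(1)$. By Gaussian concentration, this event contributes $\exp[-\frac n2\int\log(1+\gamma\lambda)\,d\mu+o(n)]$. The integrand is at most one, and the probability of the complementary event decays at an arbitrarily large exponential rate when $C_1$ is large. That event is therefore negligible.

Comparing the two evaluations, we obtain

$$
\int\log(1+\gamma\lambda)\,d\mu=\min_{R_0,\dots,R_L>0}\Big[\gamma R_0\prod_{j=1}^{L/2}F(R_{2j-1},R_{2j})+\sum_{\ell=0}^LI_\ell(R_\ell)\Big], \tag{9}
$$

where $I_\ell(R)=R-\alpha_\ell-\alpha_\ell\log(R/\alpha_\ell)$.

### C.2 Step II: Solving the saddle point equations

For small $\gamma$, every minimizer in (9) lies in a small ball around $(\alpha_0,\dots,\alpha_L)$, on which the objective is strictly convex. Any critical point in this ball is therefore the minimizer.

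Restrict the objective to points with $R_{2j-1}=s_j\alpha_1$ and $R_{2j}=s_j\alpha_2$. At such points, $I_{2j-1}'=I_{2j}'=1-1/s_j$. We also have $\partial_xF=\partial_yF$, because

$$
2\tau\alpha_1+\alpha_2=\alpha_1 .
$$

The derivatives in the transverse directions $\partial_{R_{2j-1}}-\partial_{R_{2j}}$ thus vanish. The restricted minimizer, which also lies in the ball, is then a critical point of the full objective. Since $F(\alpha_1,\alpha_2)=\alpha/\alpha_2$, the right side of (9) equals

$$
\min_{R_0,s_j>0}\Big[\gamma\Big(\frac\alpha{\alpha_2}\Big)^{L/2}R_0\prod_js_j^2+I_0(R_0)+2\alpha\sum_j(s_j-1-\log s_j)\Big].
$$

Independent Ginibre factors of equal width $\alpha$ also satisfy (9), with $\tau=0$ and $\alpha_1=\alpha_2=\alpha$. They give the same reduced problem without the factor $(\alpha/\alpha_2)^{L/2}$. Comparing Taylor coefficients in $\gamma$, we conclude that $\mu$ is the dilation of $\mu_\alpha$ by $m=(\alpha/\alpha_2)^{L/2}$.

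### C.3 Step III: Excluding outliers

We use the following case of the strong asymptotic freeness theorem of Fan, Sun, and Wang [15]. Take independent normalized GOE matrices, together with complementary coordinate projections whose relative ranks have positive limits. Then the norm of any self-adjoint polynomial in these matrices converges to the largest modulus in the support of its limiting spectral law.

Take orthogonal coordinate spaces $V_0$, $V_0'$, and $V_1$ of dimensions $n$, $n_2-n$, and $n_1/2$, omitting $V_0'$ if $n_2=n$. Split each $X_{2j-1}$ into upper and lower halves $A_j,B_j$, and split $Y$ into left and right halves. Each half maps between $V_1$ and one of $V_0$, $V_0'$, or $V_0\oplus V_0'$. It can therefore be realized as an off-diagonal block of its own GOE matrix. Moreover,

$$
X_{2j-1}^\top QX_{2j-1}=\sqrt\tau\,(A_j^\top A_j+B_j^\top B_j)+\sqrt{1-\tau}\,(B_j^\top A_j-A_j^\top B_j).
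$$

Hence $K$, extended by zero, is a polynomial of the required form with convergent coefficients. Apply the theorem to $K$ and to $c\Pi_0-K$, where $\Pi_0$ projects onto $V_0$ and $c$ is large. This gives $\overline\lambda=m\lambda_+$ and $\underline\lambda=m\lambda_-$, and completes the proof of Theorem 4. ∎

The same argument, with one coordinate space for each layer, excludes outliers for independent Ginibre factors at any fixed depth.

## Appendix D. Computing moments for Ginibre marginals

### D.1 Step I: Discarding crossing pairings

By Wick's formula, the expected normalized trace of a word in the factors and their transposes is a sum over pairings of its letters. The term for a given pairing is obtained by assigning to each pair its own independent copy of $(W_1,\dots,W_L)$.

As in Ref. [7], crossings are negligible. Suppose that two pairs cross, and condition on all the other copies. The term becomes

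$$
\frac1n\mathbb E\operatorname{tr}[AM_1BM_2A'M_3B'M_4],
$$

where $(A,A')$ is independent of $(B,B')$. This contracts the two covariance tensors through the tensor product of the $M_i$, with suitable transposes. Its modulus is thus at most

$$
\frac1n\|\operatorname{Cov}(A,A')\|_F\,\|\operatorname{Cov}(B,B')\|_F\prod_{i=1}^4\|M_i\| .
$$

Each covariance matrix has $O(n^2)$ rows and operator norm $O(1/n)$, so its Frobenius norm is $O(1)$. A crossing pairing therefore contributes $O(1/n)$.

Write $(A,B)=n^{-1}\mathbb E\operatorname{tr}A^\top B$ and $\|A\|_2^2=(A,A)$. Let $P^{(k)}$ be the component of $P$ in the $k$th Wiener chaos, so that $\|P\|_2^2=\sum_k\|P^{(k)}\|_2^2$. By the diagram formula [16], $\|P^{(k)}\|_2^2$ is the sum over those pairings of $P^\top P$ in which exactly $k$ pairs join $P^\top$ to $P$.

For $k=L$, only the nested pairing is noncrossing. It contributes one, since $\mathbb EW_\ell^\top W_\ell=I$. Hence

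$$
m\ge1+\limsup\|P^{(L-2)}\|_2^2, \tag{10}
$$

where the last term is absent if $L=1$. Together with Theorem 2(c), this proves Theorem 5(a).

### D.2 Step II: The criterion for square factors

Let all factors be square, and put $T_\ell=\mathbb E[W_{\ell+1}W_\ell]$. The case $L=1$ is immediate, so assume that $L\ge2$. Condition 1 of Theorem 5(b) clearly implies condition 2.

*Condition 2 implies condition 3.* Define $\Theta_j(U)=\mathbb E[W_{j+2}UW_j^\top]$ for deterministic $U$. In a noncrossing pairing with $k=L-2$, each half of $P^\top P$ contains one internal pair. That pair must be adjacent, and the remaining pairs are nested. If the internal pairs give $T_i$ and $T_j$ with $i\le j$, the term equals $(T_j,\Theta_{j-1}\cdots\Theta_iT_i)$.

Set $U_1=T_1$, $B_j=\Theta_j(U_j)$, and $U_{j+1}=B_j+T_{j+1}$. Summing the terms gives

$$
\begin{aligned}
\|P^{(L-2)}\|_2^2+o(1)&=\sum_{j=1}^{L-1}\|T_j\|_2^2+2\sum_{j=1}^{L-2}(T_{j+1},B_j)\\
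&=\|U_{L-1}\|_2^2+\sum_{j=1}^{L-2}\big(\|U_j\|_2^2-\|B_j\|_2^2\big).
\end{aligned}
$$

Expanding the square, and using $\mathbb EW_\ell^\top W_\ell=\mathbb EW_\ell W_\ell^\top=I$, shows that

$$
\|U_j\|_2^2-\|B_j\|_2^2=\|B_j^\top W_{j+2}-W_jU_j^\top\|_2^2 .
$$

If $m=1$, then by (10) all these squares tend to zero, as does $\|U_{L-1}\|_2$. By Cauchy–Schwarz,

$$
(B_j,T_{j+1})=\tfrac1n\mathbb E\operatorname{tr}[B_j^\top W_{j+2}W_{j+1}]
=\tfrac1n\mathbb E\operatorname{tr}[W_jU_j^\top W_{j+1}]+o(1)=(U_j,T_j)+o(1).
$$

Thus $(U_{j+1},T_{j+1})=(U_j,T_j)+\|T_{j+1}\|_2^2+o(1)$. Summing over $j$, and using that $T_{L-1}$ is bounded, we obtain

$$
\sum_{j=1}^{L-1}\|T_j\|_2^2=(U_{L-1},T_{L-1})+o(1)\to0 .
$$

*Condition 3 implies condition 1.* View the word $K^k$ as a closed walk on $\{0,\dots,L\}$, in which $W_\ell$ steps up and $W_\ell^\top$ steps down. Every noncrossing pairing has an adjacent pair.

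If the two steps reverse each other, their expectation is $I$, and deleting them leaves a shorter closed walk with a noncrossing pairing. Otherwise their expectation is $T_\ell$ or $T_\ell^\top$, and the whole term is $O(\|T_\ell\|_2)=o(1)$ by Cauchy–Schwarz.

Each pairing thus tends to zero or one, according to a rule that does not involve the correlations. The limiting moments are therefore those for independent factors, and $\mu=\mu_1$. ∎
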